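\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\title{A Direct Convergence Proof for an Interior Point Method in Feedback Stackelberg Games with Uniformly Invertible KKT Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Local feedback Stackelberg equilibria of constrained nonlinear games can be approximated by the primal-dual interior point method of Li, Sojoudi, Tomlin and Fridovich-Keil. Their main theorem asserts exponential convergence for each homotopy parameter and, under a second-order test, recovery of a local equilibrium if the solutions converge as the parameter vanishes. We give a direct proof under their regularity bounds: a uniformly invertible approximate Jacobian, close to a Lipschitz true Jacobian, and a positive feasible step size. We need these bounds only on a closed convex set containing the steps. The rate follows from the line search test and a geometric series, with no two-phase analysis. The line search succeeds when its contraction factor is close enough to one, a restriction that the original statement omits. The equilibrium claim follows from one null-vector argument. Under the original global hypotheses, which exclude inequality constraints, this claim holds as stated. Under the local hypotheses, which allow them, it requires a corrected second-order test and is relative to the policies used in the optimality conditions. Counterexamples show that none of these qualifications can be dropped.
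\end{abstract}

\section{Introduction}
In many dynamic games the players act in a fixed order, and each observes the current state and the actions already taken at that stage. The natural solution concept for such games is the \emph{feedback Stackelberg equilibrium} (FSE) \cite{BO}. It is hard to compute, because each player's problem contains the policies of everyone who moves later.

Li, Sojoudi, Tomlin and Fridovich-Keil \cite{Li} stack the Karush--Kuhn--Tucker (KKT) conditions of these nested problems and relax complementarity by a parameter $\rho>0$. They solve the resulting equations by a primal-dual interior point (PDIP) method. Their main result, \cite[Theorem 6.2]{Li}, makes two claims under uniform bounds on the KKT Jacobian. First, for each $\rho$ the iterates eventually converge exponentially to a solution $z_\rho^*$. Second, if $z^*=\lim_{\rho\to0}z_\rho^*$ exists and a second-order test holds at every $z_\rho^*$, then $z^*$ gives a local FSE trajectory.

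Their proof goes through a theorem on linear quadratic (LQ) games. It optimizes a bound over the step size, separates a phase of constant decrease from a phase of geometric decrease, and counts the iterations of the first phase. It leaves three points untreated: whether the line search finds the step used in the analysis, whether the iterates converge along with the residuals, and whether the second-order test survives the limit $\rho\to0$.

This paper makes three contributions, all under the Jacobian bounds of \cite{Li}, imposed on a closed convex set (Assumption~\ref{ass}). (1) We prove the first claim without phases or LQ games. Every run whose line searches succeed converges exponentially from its first iteration. Given a uniform feasible step size, the searches succeed if the contraction factor $\kappa$ is close enough to one (Theorem~\ref{thm:rate}). (2) We prove the second claim for the policies used in the KKT conditions, assuming that each player's reduced Hessian is positive semidefinite at $z_\rho^*$ (Theorem~\ref{thm:limit}). The idea is that a degenerate direction for any player would give a null vector of a KKT Jacobian. (3) We deduce that under the global hypotheses of \cite{Li} the second claim holds as printed (Corollary~\ref{cor}).

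The first claim is false for arbitrary $\kappa$, so some restriction is unavoidable (Appendix~\ref{ex:kappa}). Our proof of the second claim is longer than the single sentence devoted to it in \cite{Li}, but it supplies the missing passage to the limit and dispenses with Theorems 4.1--4.3 there. We use no result of \cite{Li}, only linear algebra and calculus, including the implicit function theorem.

\section{Related Works}
The closest work is \cite{Li}, from which we take the game, the KKT system and the algorithm. That paper builds on the treatment of feedback Nash equilibria in \cite{Laine}, where higher derivatives of the policies are likewise discarded. Its convergence proof adapts the two-phase analysis of Newton's method in \cite{BV}. The recent extension to mixed-hierarchy games \cite[Theorem 1]{Khan} keeps both phases.

The ideas behind our first theorem come from the literature on nonlinear equations. Eisenstat and Walker \cite{EW} derive the convergence of inexact Newton iterates from a decrease test on the residual. Polyak and Tremba \cite[proof of Theorem 1]{PT} work with exact Jacobians, use a single step size determined by the initial residual, and sum a geometric series. Our one-step estimate \eqref{eq:step} is the usual one and also appears in \cite{Li}. We need it only to exhibit one acceptable trial step.

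Finally, the limit $\rho\to0$ needs an argument even for one player, since limits of second-order points of barrier problems need not be local minimizers \cite{GT}. In nonlinear programming, the link between second-order conditions and a nonsingular KKT Jacobian is classical \cite{FM}. Lemma~\ref{lem} carries this link over to the nested system of a game. The final Taylor expansion is the textbook one \cite[Theorem 12.6]{NW}.

\section{Constrained Feedback Stackelberg Games}
In this section, we recall the model of \cite{Li}, indexing it by moves. There are $N$ players, the initial state $x_0$ is fixed, and
\[
x_{t+1}=f_t(x_t,u_t),\qquad u_t=(u_t^1,\dots,u_t^N),\qquad t=0,\dots,T.
\]
A \emph{move} is a pair $a=(t,i)$, and moves are ordered lexicographically. At move $a$, player $i$ observes $w_a=(x_t,u_t^1,\dots,u_t^{i-1})$ and chooses $u_a=u_t^i$. The move carries a cost $\ell_a$ and constraints $h_a=0$, $g_a\ge0$, which are functions of $(x_t,u_t)$. We include the terminal cost and constraints of player $i$, which depend on $x_{T+1}$, in those of move $(T,i)$. All these functions, and the dynamics, are $C^2$.

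Let $M_a=\{(\tau,i):\tau\ge t\}$ be the remaining moves of the player. Let $v_a$ list $u_a$ and all later actions and states. Given policies $u_b=\pi_b(w_b)$ for $b>a$, an observation $w$ and an action $u$ at move $a$ determine $v_a$; we call this the \emph{rollout}. Evaluating along the rollout, we set
\[
Z_a(w,u)=\begin{cases}\sum_{b\in M_a}\ell_b&\text{if }h_b=0\text{ and }g_b\ge0\text{ for all }b\in M_a,\\ \infty&\text{otherwise.}\end{cases}
\]
This is the state-action-value function of \cite{Li} with its recursion unrolled. Local minimizers are understood to have finite value.

\begin{definition}[Local feedback Stackelberg equilibria]
A trajectory generated by policies $\pi$ is a \emph{local FSE trajectory for $\pi$} if $u_a$ is a local minimizer of $Z_a(w_a,\cdot)$ for every $a$. It is an \emph{exact} local FSE trajectory if, moreover, $\pi_a(w)$ is a local minimizer of $Z_a(w,\cdot)$ for every $a$ and all $w$ near $w_a$.
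\end{definition}

The exact notion is \cite[Definition 3.2]{Li}, with the policies specified near the trajectory, which is the only place where they are used. The first notion also covers the approximate equilibria obtained from affine policies.

\section{KKT Conditions and Policies}
We now describe the equations that the algorithm solves. For $a=(t,i)$, let $c_a$ stack the residuals
\[
x_{\tau+1}-f_\tau(x_\tau,u_\tau)\quad(\tau\ge t),\qquad u_b-\pi_b(w_b)\quad(b>a,\ b\notin M_a).
\]
Each residual determines one variable from earlier ones. Player $i$ has one multiplier for each residual, shared by all of its moves, and $p_a$ lists the multipliers for $c_a$.\footnote{In \cite{Li} some of these multipliers are listed twice, as $\psi$ and $\eta$, each with its own copy of a stationarity row. Subtracting the copies gives a homogeneous unit triangular system for the differences. The copies therefore agree at every solution, and in every solution of the equations linearized there. Our proofs are the same if both copies are kept.} The Lagrangian of move $a$ is
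\begin{equation}\label{eq:L}
L_a=\sum_{b\in M_a}\bigl(\ell_b-\mu_b^\top h_b-\gamma_b^\top g_b\bigr)-p_a^\top c_a .
\end{equation}
Call a state or action \emph{intermediate} for $a$ if it comes after $u_a$ and before the same player's next action, if there is one. The rows of move $a$ are
\[
\nabla_{u_a}L_a,\qquad \nabla_yL_a\ \ (y\text{ intermediate}),\qquad h_a,\qquad g_a-s_a,\qquad \gamma_a\odot s_a-\rho\mathbf 1,
\]
where $\odot$ is the entrywise product. Its unknowns are $u_a,\mu_a,\gamma_a$, the slack $s_a$, and player $i$'s multipliers for the residuals of the intermediate variables. If $i=N$, the move also has the row $x_{t+1}-f_t$ and the unknown $x_{t+1}$. Together, the stationarity rows of the moves in $M_a$ form $\nabla_{v_a}L_a$.

The rows and unknowns of all moves $b\ge a$ form a square \emph{tail system} $K_{a,\rho}(w_a,z_a)=0$. The policies enter it only through $\nabla\pi_b$ for $b>a$. These gradients are replaced by matrices $P_b(w_b,z_b)$, which are defined backward. Once they are known for $b>a$, we linearize the tail system as
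\begin{equation}\label{eq:lin}
A_a\Delta z_a+B_a\Delta w_a=0
\end{equation}
and let $P_a$ be the $u_a$-rows of $-A_a^+B_a$, where $^+$ is the pseudo-inverse. There are two ways to linearize, and our proofs cover both.
\begin{itemize}
\item[(Q)] \emph{Quasi-policies}: the matrices $P_b$ are held constant. This is the version computed in \cite{Li}.
\item[(E)] \emph{Exact policies}: the matrices $P_b$ are differentiated too.
\end{itemize}

We write $K_\rho(z)=0$ for the tail system of the first move. Its true Jacobian is $\nabla K$, and $J$ is its Jacobian with all $P_b$ held constant. Since $K_\rho=K_0-\rho e$ for a constant vector $e$, neither depends on $\rho$. Let $\mathcal F_z=\{z:\gamma\ge0,\ s\ge0\}$. All norms are Euclidean or spectral.

\begin{assumption}\label{ass}
The set $\Omega\subseteq\mathcal F_z$ is closed and convex. The policy gradients exist on $\Omega$, meaning that \eqref{eq:lin} is solvable for every $a$ and $\Delta w_a$, and the $P_b$ occurring in $K_\rho$ are $C^1$ near $\Omega$. There are constants $D,C,\delta$ with $\theta:=1-D\delta>0$ such that, for all $z,z'\in\Omega$,
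\[
\|J(z)^{-1}\|\le D,\qquad \|\nabla K(z)-\nabla K(z')\|\le C\|z-z'\|,\qquad \|\nabla K(z)-J(z)\|\le\delta .
\]
\end{assumption}

The existence and smoothness requirements spell out what \cite{Li} uses to define and differentiate $K_\rho$. The three bounds are those of \cite[Theorem 5.1]{Li}, where $\Omega=\mathcal F_z$. Theorem 6.2 there phrases them in terms of LQ approximations. Like its proof, we take them to refer to the residual $K_\rho$ that the algorithm evaluates.

Under Assumption~\ref{ass}, \emph{every $A_a$ is invertible on $\Omega$}. Indeed, $J$ is invertible, and so is $\nabla K$ because $D\delta<1$. Their rows are thus independent, so $[B_a\ A_a]$ is surjective in either version. Solvability of \eqref{eq:lin} puts the range of $B_a$ inside that of $A_a$, so $A_a$ is surjective.

Each zero $z\in\Omega$ of $K_\rho$, $\rho\ge0$, therefore has \emph{associated policies}. In version (Q) they are the affine maps $\pi_a(w)=u_a+P_a(w-w_a)$, with $P_a$ evaluated at $z$. In version (E), $\pi_a(w)$ is the $u_a$-component of the implicit function $z_a(w)$ defined by $K_{a,\rho}(w,z_a(w))=0$. In both versions, $\pi_a(w_a)=u_a$ and $\nabla\pi_a(w_a)=P_a$.

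\section{The Interior Point Algorithm and Its Exponential Convergence}
In this section, we fix $\rho>0$ and study the inner loop of the PDIP method of \cite{Li}, with its stopping tolerance set to zero. Choose $\beta,\kappa\in(0,1)$ and a point $z^{(0)}$ with $\gamma,s>0$. At an iterate $z$, put $\Delta z=-J(z)^{-1}K_\rho(z)$. The next iterate is $z+\alpha\Delta z$, where $\alpha$ is the first of $1,\beta,\beta^2,\dots$ that keeps $\gamma,s>0$ and satisfies
\begin{equation}\label{eq:test}
\|K_\rho(z+\alpha\Delta z)\|\le\kappa\|K_\rho(z)\|.
\end{equation}
If there is no such $\alpha$, the line search \emph{fails}. The LQ approximations in \cite{Li} are a way of assembling $K_\rho(z)$ and $J(z)$, and play no role in our analysis.

\begin{theorem}[Exponential convergence]\label{thm:rate}
Let Assumption~\ref{ass} hold. Suppose that, for some $\hat\alpha\in(0,1]$, the set $\Omega$ contains $z$ and $z+\hat\alpha\Delta z$ for every iterate $z$. Put $r_0=\|K_\rho(z^{(0)})\|$.
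\begin{enumerate}
\item If no line search fails, then the iterates converge to a zero $z_\rho^*\in\Omega$ of $K_\rho$, and for all $k\ge0$,
\[
\|K_\rho(z^{(k)})\|\le r_0\kappa^k,\qquad \|z^{(k)}-z_\rho^*\|\le\frac{Dr_0}{1-\kappa}\,\kappa^k .
\]
\item No line search fails if $\kappa\ge1-\frac12\beta\theta\bar\alpha$, where $\bar\alpha=\min\{\hat\alpha,\ \theta/(CD^2r_0)\}$ and $\theta/0=\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app}.\end{proof}

The theorem separates the roles of the constants. The rate needs only the continuity of $K_\rho$ and the bound $D$ at the iterates. The constants $C$, $\delta$ and $\hat\alpha$ serve only to keep the line search from failing. Both estimates of \cite[Theorem 5.1]{Li} are also recovered: they are inequality \eqref{eq:step} of the proof, taken at $z=z^{(0)}$ and $\alpha=\bar\alpha$.

\section{From Relaxed KKT Points to Equilibria}
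We now let $\rho\to0$. Consider a zero $z\in\Omega$ of $K_\rho$ with its associated policies. Let $W_a$ be the derivative of the rollout $v_a$ with respect to the action $u_a$. With derivatives taken in $v_a$, put
\[
S_a=W_a^\top(\nabla^2L_a)W_a,\qquad E_a=(\nabla h_a)W_a,\qquad G_a=(\nabla g_a)W_a .
\]
Our second-order test is
\begin{equation}\label{eq:S}
\xi^\top S_a\xi\ge0\qquad\text{for every move }a\text{ and every }\xi\in\ker E_a .
\end{equation}
It holds, in particular, when each $\nabla^2L_a$ is positive definite on the null space of the mover's linearized equality constraints. That is the standard sufficient condition on which the proof of \cite[Theorem 4.3]{Li} relies. The quadratic form printed in that theorem omits the other players' actions, and it cannot replace \eqref{eq:S} in the next result (Appendix~\ref{ex:test}).

\begin{theorem}[Recovery of an equilibrium]\label{thm:limit}
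Let Assumption~\ref{ass} hold. Let $z_\rho^*\in\Omega$ be zeros of $K_\rho$ that satisfy \eqref{eq:S} and converge to $z^*$ along a sequence $\rho\to0$. Then the trajectory of $z^*$ is a local FSE trajectory for its associated policies. In version \textup{(E)} it is exact.
\end{theorem}
\begin{proof}See Appendix~\ref{app}.\end{proof}

No uniform positivity is required in \eqref{eq:S}, and neither a constraint qualification nor strict complementarity is assumed separately. The invertible Jacobian supplies what is needed, through the following lemma.

\begin{lemma}\label{lem}
Let Assumption~\ref{ass} hold, and let $z\in\Omega$ be a zero of $K_0$. For each scalar inequality $j$, exactly one of $\gamma_j,s_j$ is zero. Moreover, for each move $a$, the system
\begin{equation}\label{eq:null}
E_a\xi=0,\qquad\gamma_a\odot G_a\xi=0,\qquad S_a\xi=E_a^\top\nu
\end{equation}
has only the solution $\xi=0$, $\nu=0$.
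\end{lemma}
\begin{proof}See Appendix~\ref{app}.\end{proof}

Finally, we return to the hypotheses printed in \cite{Li}. They impose the bounds on all of $\mathcal F_z$ and, through Assumption 3.1 there, require the LQ approximations to have compact feasible sets.

\begin{corollary}[The original hypotheses]\label{cor}
Let Assumption~\ref{ass} hold with $\Omega=\mathcal F_z$. Suppose that the dynamics and constraints, linearized at some iterate, define a compact set. If zeros $z_\rho^*\in\mathcal F_z$ of $K_\rho$ converge to $z^*$ as $\rho\to0$, then the trajectory of $z^*$ is an exact local FSE trajectory, in either version.
\end{corollary}
\begin{proof}See Appendix~\ref{app}.\end{proof}

\begin{remark}
Theorem~\ref{thm:rate} and Corollary~\ref{cor} give both claims of \cite[Theorem 6.2]{Li}, subject to the restriction on $\kappa$, however its second-order test is read. The proof of the corollary shows that the global hypotheses exclude inequality constraints and leave each player locally with one feasible action. For this reason we allow a smaller set $\Omega$, which admits the games that the method was designed for.
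\end{remark}

\section{Conclusions}
Under uniform Jacobian bounds, the exponential convergence of the PDIP method follows from its own acceptance test, provided the line search succeeds. The same bounds turn a semidefinite second-order test along a convergent homotopy into local optimality at the limit, relative to the associated policies. With quasi-policies the limit can differ from an exact equilibrium (Appendix~\ref{ex:quasi}). Bounding that difference in terms of the game data is a natural next question.

\appendix
\section{Supplementary results}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
1. The test \eqref{eq:test} gives $\|K_\rho(z^{(k)})\|\le r_0\kappa^k$, and hence $\|z^{(k+1)}-z^{(k)}\|\le Dr_0\kappa^k$. Summing this series gives a limit $z_\rho^*\in\Omega$ and the stated bound. By continuity, $K_\rho(z_\rho^*)=0$.

2. Let $z$ be an iterate, and put $r=\|K_\rho(z)\|\le r_0$. On $[0,\bar\alpha]$, the function $\alpha\mapsto K_\rho(z+\alpha\Delta z)-(1-\alpha)K_\rho(z)$ starts at zero. Its derivative is $(\nabla K(z+\alpha\Delta z)-J(z))\Delta z$, which has norm at most $(\delta+\alpha CDr)Dr$. Therefore
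\begin{equation}\label{eq:step}
\|K_\rho(z+\alpha\Delta z)\|\le\bigl(1-\alpha\theta+\tfrac12\alpha^2CD^2r\bigr)r\le\bigl(1-\tfrac12\alpha\theta\bigr)r .
\end{equation}
Some trial step $\alpha$ lies in $[\beta\bar\alpha,\bar\alpha)$, and it satisfies \eqref{eq:test} by \eqref{eq:step}. It keeps $\gamma,s>0$, because $\alpha<\hat\alpha$ and these variables are positive at $z$ and nonnegative at $z+\hat\alpha\Delta z$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem}]
We have $\gamma_js_j=0$. If both factors vanished, $J$ would have a zero row.

Let $(\xi,\nu)$ solve \eqref{eq:null} for $a=(t,i)$. Since $A_a$ is invertible, it suffices to extend $(\xi,\nu)$ to a null vector of $A_a$. Put
\[
\Delta w_a=0,\qquad\Delta u_a=\xi,\qquad\Delta\mu_a=\nu,\qquad\Delta\gamma_a=0,\qquad\Delta s_a=G_a\xi .
\]
If $i=N$, take $\Delta x_{t+1}$ from the linearized dynamics. Obtain the variations of the unknowns of all later moves by solving \eqref{eq:lin} for the next move, if there is one. Then \eqref{eq:lin} holds for every $b>a$. Hence $\Delta u_b=P_b\Delta w_b$ for these moves, and $\Delta v_a=W_a\xi$.

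The linearized constraint and complementarity rows of move $a$ vanish by \eqref{eq:null}. Each intermediate row $\nabla_yL_a$ contains the multiplier of the residual for $y$ with coefficient $-I$. The other components of $p_a$ in that row belong to later variables. We can thus make these linearized rows vanish by choosing the variations of those multipliers, from the last $y$ to the first. This does not affect the later moves. Only the row $\nabla_{u_a}L_a$ remains.

The linearized stationarity rows of the moves in $M_a$ form the vector
\[
R=(\nabla^2L_a)W_a\xi-\sum_{b\in M_a}\bigl(\nabla h_b^\top\Delta\mu_b+\nabla g_b^\top\Delta\gamma_b\bigr)-\nabla c_a^\top\Delta p_a .
\]
In version (Q), this is because $P_b$ is held constant and $\pi_b$ is affine. In version (E), it is because $(\Delta w_b,\Delta z_b)$ is tangent to the graph of $z_b(\cdot)$, on which $P_b=\nabla\pi_b$. All blocks of $R$ other than the $u_a$-block vanish, and the $u_a$-block of $W_a$ is the identity. So the remaining row equals $W_a^\top R$.

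Now $(\nabla c_a)W_a=0$, since $c_a$ vanishes on rollouts. Let $b\in M_a$ with $b>a$. The linearized rows of $b$ were solved by a construction that works for \emph{every} $\xi$. They give $(\nabla h_b)W_a=0$ and, for each scalar inequality $j$ of move $b$,
\[
\gamma_j(\nabla g_j)W_a\xi+s_j\Delta\gamma_j=0 .
\]
Thus $(\nabla g_j)W_a=0$ if $s_j=0$, and $\Delta\gamma_j=0$ if $\gamma_j=0$. Only the terms of move $a$ survive in $W_a^\top R$, and we obtain $W_a^\top R=S_a\xi-E_a^\top\nu=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
Since $\Omega$ is closed and $K_\rho=K_0-\rho e$, the point $z^*\in\Omega$ is a zero of $K_0$. Fix a move $a$. The matrices $S_a,E_a,G_a$ depend continuously on $z$. For $S_a$, note that $\nabla^2\pi_b$ is zero in version (Q), and in version (E) it is the derivative of $P_b$ along the solutions of \eqref{eq:lin}.

Lemma~\ref{lem} with $\xi=0$ shows that $E_a$ has full row rank at $z^*$. The orthogonal projector onto $\ker E_a$ is therefore continuous there, and \eqref{eq:S} passes to $z^*$. A vector $\xi\in\ker E_a$ with $\xi^\top S_a\xi=0$ then minimizes this form on $\ker E_a$, so $S_a\xi=E_a^\top\nu$ for some $\nu$. By Lemma~\ref{lem} again, at $z^*$ we have
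\begin{equation}\label{eq:strict}
\xi^\top S_a\xi>0\qquad\text{whenever}\quad\xi\ne0,\quad E_a\xi=0,\quad\gamma_a\odot G_a\xi=0 .
\end{equation}

Suppose that $u_a$ is not a local minimizer of $Z_a(w_a,\cdot)$. Then there are better actions $u_a+\varepsilon_k\xi_k$, with $\varepsilon_k\downarrow0$ and unit vectors $\xi_k\to\xi$. Their rollouts satisfy the player's constraints, so $E_a\xi=0$. On such rollouts, \eqref{eq:L} gives $Z_a=L_a+\sum_{b\in M_a}\gamma_b^\top g_b$. Each scalar product $\gamma_jg_j$ is nonnegative there and vanishes at $z^*$. Since $\nabla_{v_a}L_a=0$ at $z^*$, Taylor's theorem gives
\[
0>\tfrac12\varepsilon_k^2\,\xi^\top S_a\xi+o(\varepsilon_k^2)+\gamma_a^\top g_a ,
\]
with $g_a$ evaluated on the $k$-th rollout. Dividing by $\varepsilon_k$ yields $\gamma_a\odot G_a\xi=0$, and dividing by $\varepsilon_k^2$ yields $\xi^\top S_a\xi\le0$. This contradicts \eqref{eq:strict}.

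In version (E), let $w$ be near $w_a$. The solution $z_a(w)$ of the tail system with $\rho=0$ follows the same later policies, by uniqueness of implicit functions. In each pair $\gamma_j,s_j$, the positive member stays positive, so the other stays zero. Condition \eqref{eq:strict} persists, by continuity and compactness of the unit sphere. The preceding paragraph thus applies at $(w,z_a(w))$, which proves exactness.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
There are no inequality constraints, since otherwise $J$ would have a zero row at a point of $\mathcal F_z$ with $\gamma_j=s_j=0$. Hence $K_\rho=K_0$. The rows of $J$ are independent, so the linearized feasible set is a nonempty affine space of dimension $\sum_a(\dim u_a-\dim h_a)$. By compactness, this sum is zero. By Lemma~\ref{lem}, each $E_a$ has full row rank at every zero of $K_0$. No summand is therefore negative, and each $E_a$ is invertible. In particular \eqref{eq:S} holds, and Theorem~\ref{thm:limit} settles version (E).

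In version (Q), we construct exact policies backward from the last move. Suppose that policies $\hat\pi_b$ through the trajectory of $z^*$, with gradients $P_b$ there, are known for $b>a$. Along their rollout, the derivative of $h_a$ in $u_a$ is the invertible matrix $E_a$. So $h_a=0$ has a locally unique solution $u=\hat\pi_a(w)$. Its gradient is $P_a$, because both solve the same linearized equation. The action $\hat\pi_a(w)$ is the only nearby one with finite $Z_a(w,\cdot)$, and hence it is a local minimizer.
\end{proof}

In the three examples below, $T=0$, the dynamics are $x_1=x_0$, and player $i$ has the scalar action $u^i$ and the cost $\ell^i$.

\subsection{The line search can fail when $\kappa$ is small}\label{ex:kappa}
Take one player with cost $\frac12u^2$ and constraint $h(u)=2u-\cos u=0$. Here $J=\nabla K$ and $|\det J|=h'(u)^2\ge1$, so Assumption~\ref{ass} holds on every closed ball. Start from $u=0$ and $x_1=x_0$, with zero multipliers. The LQ approximation at this point has a constant invertible Jacobian and a one-point feasible set, as \cite{Li} requires. We have $r_0=1$ and $\Delta u=\frac12$. For $\beta=\frac12$, the residual entry $h(\alpha/2)=\alpha-\cos(\alpha/2)$ exceeds $0.12$ at $\alpha=1$, and it is below $-0.4$ at every other trial step. The first line search therefore fails for $\kappa=0.1$.

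\subsection{The second-order test must include the followers' actions}\label{ex:test}
Take
\[
\ell^1=\tfrac12x_0^2+\tfrac12(u^1)^2-(u^2)^2,\qquad \ell^2=\tfrac12x_0^2+\tfrac12(u^2-u^1)^2,
\]
and give the leader the constraints $1\pm u^1\ge0$ and $1\pm u^2\ge0$. The follower's policy is $u^2=u^1$ in both versions, so $J=\nabla K$. A zero of $K_\rho$ is given by $u=0$, $s=\mathbf1$, $\gamma=\rho\mathbf 1$, with all other multipliers zero. At $\rho=0$, a null vector of $J$ has $\Delta\gamma=0$, $\Delta u^2=\Delta u^1$ and $\Delta u^1=2\Delta u^2$, and so it vanishes. Thus Assumption~\ref{ass} holds near the limit.

The forms printed in \cite[(4.7)]{Li} are $\Delta x_0^2+(\Delta u^i)^2$ for $i=1,2$. Both are positive on all nonzero directions with $\Delta u^2=\Delta u^1$ and $\Delta x_1=\Delta x_0$. Yet the leader's cost along the rollout is $\frac12x_0^2-\frac12(u^1)^2$, which has a strict maximum at $u^1=0$.

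\subsection{Quasi-policies need not give an exact equilibrium}\label{ex:quasi}
Take three unconstrained players, a small $c>0$, and
\[
\ell^1=\tfrac12(u^1)^2+u^2,\qquad \ell^2=\tfrac12(u^2-u^1)^2+cu^3,\qquad \ell^3=\tfrac12\bigl(u^3-(u^2)^2\bigr)^2 .
\]
The exact responses are $u^3=(u^2)^2$ and $u^2=u^1/(1+2c)$. The only exact equilibrium therefore has $u^1=-1/(1+2c)$. Version (Q) holds player 3's policy gradient $2u^2$ constant and obtains the slope $1$ for player 2. Its zero has $u^1=-1$. At this zero, each $S_a$ equals $1$ and $\|\nabla K-J\|=2c$, while $J^{-1}$ stays bounded as $c\to0$. So Assumption~\ref{ass} holds nearby and \eqref{eq:S} is satisfied, but the equilibrium is not exact.

\begin{thebibliography}{10}
\bibitem{BO} T. Ba\c{s}ar and G. J. Olsder, \emph{Dynamic Noncooperative Game Theory}, 2nd ed., SIAM, 1999.
\bibitem{BV} S. Boyd and L. Vandenberghe, \emph{Convex Optimization}, Cambridge University Press, 2004.
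\bibitem{EW} S. C. Eisenstat and H. F. Walker, \emph{Globally convergent inexact Newton methods}, SIAM J. Optim., 4 (1994), pp.~393--422.
\bibitem{FM} A. V. Fiacco and G. P. McCormick, \emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques}, Wiley, 1968.
\bibitem{GT} N. I. M. Gould and Ph. L. Toint, \emph{A note on the convergence of barrier algorithms to second-order necessary points}, Math. Program., 85 (1999), pp.~433--438.
\bibitem{Khan} H. Khan, D. H. Lee, J. Li, T. Qiu, C. Ellis, J. Milzman, W. Suttle, and D. Fridovich-Keil, \emph{Efficiently solving mixed-hierarchy games with quasi-policy approximations}, arXiv:2602.01568, 2026.
\bibitem{Laine} F. Laine, D. Fridovich-Keil, C.-Y. Chiu, and C. Tomlin, \emph{The computation of approximate generalized feedback Nash equilibria}, arXiv:2101.02900, 2021.
\bibitem{Li} J. Li, S. Sojoudi, C. Tomlin, and D. Fridovich-Keil, \emph{The computation of approximate feedback Stackelberg equilibria in multi-player nonlinear constrained dynamic games}, arXiv:2401.15745, 2024.
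\bibitem{NW} J. Nocedal and S. J. Wright, \emph{Numerical Optimization}, Springer, 1999.
\bibitem{PT} B. Polyak and A. Tremba, \emph{Solving underdetermined nonlinear equations by Newton-like method}, arXiv:1703.07810, 2017.
\end{thebibliography}
\end{document}
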